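\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\proofstart}{\noindent\emph{Proof.} }
\newcommand{\proofend}{\hfill$\square$\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The entanglement cost of collective accuracy in bipartite mixed state estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two distant observers wish to estimate a mixed state of which they share $N$ copies. Each may measure all the systems in his or her laboratory jointly, and classical communication is free. We prove that the optimal infidelity goes as $1/N^{3/4}$ on average over the Bures prior and as $1/N^{1/2}$ in the worst case, against $1/N$ for unrestricted measurements. For two qubits, the states near which estimation is slow are exactly the separable states with a zero eigenvalue. If the observers also share $q$ ebits, the two errors are at least of order $1/N+N^{-3/4}(q+1)^{-5/4}$ and $1/N+N^{-1/2}(q+1)^{-3/2}$. Both bounds are attained by measurements with positive partial transpose, and by separable measurements with a logarithmic overhead in $q$. For these classes the collective rate therefore costs $N^{1/5}$ ebits for the average error and $N^{1/3}$ ebits for the worst-case error, up to that overhead.
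\end{abstract}

\maketitle

\section{Introduction}

The parts of a state distributed over a quantum network may never be brought together, and yet the state has to be characterized from a finite number $N$ of copies. For a system kept in one laboratory the limits of this task are well understood. Collective measurements estimate any mixed state with an infidelity of order $1/N$~\cite{pstw}. Fixed measurements on single copies do worse, because they determine a small eigenvalue only to within $N^{-1/2}$. Bagan, Baig, Mu\~noz-Tapia and Rodriguez~\cite{bagan} quantified this effect for equatorial qubit states drawn from the Bures prior. They found an average error of order $N^{-3/4}$ and conjectured that no local scheme improves the exponent. For a single system the conjecture turned out to be false: it is enough to learn the eigenbasis first and then to measure in it~\cite{bagan2,mahler}. Adaptive measurements on single copies reach $1/N$, up to logarithms, in every dimension~\cite{chen,flammia}.

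This remedy is not available when each copy is split between two laboratories, since the eigenvectors are typically entangled. In trace distance, local operations and classical communication (LOCC) lose only a factor that depends on the dimension (see, e.g.,~\cite{tirone}). For the fidelity, Struchalin \emph{et al.}~\cite{struchalin} observed that adaptive product measurements work well when they can be made orthogonal to the support of the state, and studied such protocols numerically and experimentally. Limitations of LOCC on many copies are known for state discrimination~\cite{hiding,lwd}, and a restricted quantum link has been studied for estimating particular quantities~\cite{gong,readout}. We know of no earlier bound that separates the fidelity rate of general LOCC estimation from $1/N$, or that describes how it depends on shared entanglement.

These are the questions treated here. We show that the exponent $3/4$ of Ref.~\cite{bagan} is the true limit when ``local'' refers to the laboratories. It survives arbitrary adaptation and arbitrary collective measurements on each side. We then prove that a power of $N$ ebits is needed to recover the collective rate. We obtain the whole trade-off between copies, entanglement and error for the two standard classes that contain LOCC, the separable measurements and those with positive partial transpose (PPT). For LOCC itself our bounds are tight without entanglement, and leave a gap when entanglement is supplied.

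\section{Bures Metric and Local Schemes}

Alice and Bob hold the two halves of $N\ge2$ copies of a state $\rho$ on $\mathbb{C}^{d_A}\otimes\mathbb{C}^{d_B}$, where $d_A,d_B\ge2$ and $d=d_Ad_B$. The letters $c$ and $C$ denote positive constants that depend only on the dimensions and may change from line to line. The symbol $\asymp$ means equality up to such constants. The fidelity and the Bures distance are
\begin{equation}
f(\rho,\sigma)=\Big(\tr\sqrt{\sigma^{1/2}\rho\,\sigma^{1/2}}\Big)^2,\quad
D=\sqrt{2-2\sqrt f},
\end{equation}
so that $D^2/2\le 1-f\le D^2$.

We use three standard facts. First, $D$ is the least Euclidean distance between purifications, one of which can be fixed in advance~\cite{uhlmann}. By comparing volumes, any subset of a Bures ball of radius $R$ contains an $\epsilon R$-net of at most $(1+2/\epsilon)^{2d^2}$ points. Second, for a unit vector $v$ put $a_v(\rho)=\langle v|\rho|v\rangle^{1/2}$. Then $D^2$ is the maximum of $\sum_v[a_v(\rho)-a_v(\sigma)]^2$ over orthonormal bases~\cite{fuchs}, and hence
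\begin{equation}\label{amp}
D/\sqrt d\le\max_v|a_v(\rho)-a_v(\sigma)|\le D .
\end{equation}
In particular, if $\lambda(\rho)$ is the smallest eigenvalue, $\sqrt{\lambda(\rho)}=\min_va_v(\rho)$ is $1$-Lipschitz for $D$. Third, the trace distance between $\rho^{\otimes N}$ and $\sigma^{\otimes N}$ is at most $\sqrt{1-f^N}\le\sqrt N D$.

Under the Bures prior $d\rho$ the eigenvectors are Haar distributed, and the eigenvalues have a density proportional to~\cite{hall}
\begin{equation}\label{prior}
\prod_i\lambda_i^{-1/2}\prod_{i<j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i+\lambda_j}.
\end{equation}
The second product is at most one, so $\Pr[\lambda(\rho)\le t]\le C\sqrt t$. Consequently, for $A,B>0$,
\begin{equation}\label{average}
\int d\rho\,\min\Big\{A,\frac{B}{\lambda(\rho)}\Big\}
\le C\!\int_0^A\!\!\sqrt{\frac Bu}\,du\le C\sqrt{AB}.
\end{equation}

A \emph{scheme with $q$ ebits} is a measurement on $\rho^{\otimes N}\otimes\Phi$ followed by a guess $\rho_g$. Here $\Phi$ is the projector on a maximally entangled state of Schmidt rank $2^q$. By teleportation, this includes the exchange of $q$ qubits. A scheme is \emph{separable} if the operator of every event is a sum of products of positive operators of Alice and Bob. It is \emph{PPT} if these operators remain positive under the transposition $\Gamma$ of Bob's systems. LOCC schemes, with any number of rounds, are separable, and separable schemes are PPT. In all three classes each observer may act jointly on all of his or her systems.

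The error of a scheme is $e(\rho)=\Ex[1-f(\rho,\rho_g)]$. For each class we study
\begin{equation}
\bar E=\inf\int d\rho\,e(\rho),\qquad E_{\max}=\inf\,\sup_\rho e(\rho),
\end{equation}
where the infimum is over schemes. Our lower bounds rest on the two-point inequality. If the probabilities of every event under $\rho$ and $\sigma$ differ by at most $1/2$, then
\begin{equation}\label{two}
e(\rho)+e(\sigma)\ge D(\rho,\sigma)^2/16 .
\end{equation}
Indeed, let the event $D(\rho_g,\rho)<D(\rho,\sigma)/2$ have probability $p$ under $\rho$. The guess then incurs an infidelity of at least $D(\rho,\sigma)^2/8$ with probability at least $1-p$ under $\rho$, and at least $p-1/2$ under $\sigma$.

\section{Fidelity and Partial Transposition}

The rate of estimation is decided by how well a small eigenvalue can be resolved. We now show that partial transposition limits the growth of outcome probabilities when this eigenvalue is made complex. We then show, conversely, that functions of similarly limited growth can be measured.

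Let $\rho_0$ be a state that annihilates the unit vector $\psi$, and put
\begin{equation}
\rho_t=(1-t)\rho_0+t|\psi\rangle\langle\psi| .
\end{equation}
This line leaves the set of states at $t=0$, but its partial transpose need not. The next lemma combines that observation with a derivative estimate in the spirit of the polynomial method of communication complexity~\cite{razborov}.

\begin{lemma}\label{limit}
Suppose that $\rho_0^\Gamma\ge\kappa\Id$, with $0<\kappa\le1$. Let $Q=q+1\le N$ and $L=(\kappa/3)\sqrt{Q/N}$. For $0\le s\le1/4$ and $s'=s+1/(18Q)$, every PPT scheme with $q$ ebits satisfies
\begin{equation}\label{pair}
e(\rho_{Ls^2})+e(\rho_{Ls'^2})\ge cL/Q^2 .
\end{equation}
\end{lemma}

\proofstart
Let $X=(|\psi\rangle\langle\psi|-\rho_0)^\Gamma$, so that $\|X\|_2\le\sqrt2$. For real $x$ with $|x|\le\kappa/3$, the matrix $\tau=\rho_x^\Gamma$ has unit trace and $\tau\ge\kappa\Id/2$. For real $y$ the Schwarz inequality gives
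\begin{align}
\|\tau+iyX\|_1&\le\|\tau^{1/2}\|_2\,\|\tau^{1/2}+iy\,\tau^{-1/2}X\|_2\nonumber\\
&=\big(1+y^2\,\tr X\tau^{-1}X\big)^{1/2}\le e^{2y^2/\kappa}.
\end{align}
Let $O$ be the operator of an event, and consider the polynomial $p(z)=\tr[O(\rho_z^{\otimes N}\otimes\Phi)]$. Transposing Bob's systems in both factors leaves the trace unchanged. Since $0\le O^\Gamma\le\Id$ and $\|\Phi^\Gamma\|_1=2^q$,
\begin{equation}\label{growth}
|p(x+iy)|\le2^q\,e^{2Ny^2/\kappa},\qquad|x|\le\kappa/3 .
\end{equation}

Thus $u(s)=p(Ls^2)$ is bounded by $e^Q$ on the unit disc. On $[-1,1]$ it is a probability and is bounded by one. The function
\[
\omega(s)=\frac2\pi\arg\frac{1+s}{1-s}=\frac2\pi\arctan\frac{2\,{\rm Im}\,s}{1-|s|^2}
\]
is harmonic in the upper half disc, with boundary values $0$ on the diameter and $1$ on the arc. The maximum principle gives $|u|\le e^{Q\omega}$ there, and the lower half is symmetric. Hence $|u(s)|\le e^{3Q|{\rm Im}\,s|}$ for $|s|\le3/4$.

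Cauchy's estimate on circles of radius $1/(4Q)$ now yields $|u'|\le9Q$ on $[0,1/2]$. Therefore $|u(s)-u(s')|\le1/2$ for every event. Taking $v=\psi$ in \eqref{amp}, the two states in \eqref{pair} are at distance at least $\sqrt L/(18Q)$, and \eqref{two} applies.
\proofend

The states covered by the lemma carry a finite share of the prior near the boundary. If $\psi$ is entangled, the largest eigenvalue of $|\psi\rangle\langle\psi|^\Gamma$ is its largest Schmidt weight, which is less than one. So
\begin{equation}\label{example}
\pi_\psi=\frac{\Id-|\psi\rangle\langle\psi|}{d-1}\quad\text{satisfies}\quad\pi_\psi^\Gamma>0,
\end{equation}
and the same holds for all nearby states. Among the nearby states of rank $d-1$, choose a small closed ball $\mathcal K$ on which the spectrum is nondegenerate. Fix $\kappa$ so small that, for all $\rho_0\in\mathcal K$ and $0<t\le\kappa/3$, we have $\rho_0^\Gamma\ge\kappa\Id$ and $t$ is the smallest eigenvalue of $\rho_t$, bounded away from the others. In the coordinates $(\rho_0,t)$, Eq.~\eqref{prior} gives
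\begin{equation}\label{layer}
d\rho\ge c\,t^{-1/2}dt\,d\nu(\rho_0),
\end{equation}
where $\nu$ is a probability measure on $\mathcal K$. With $t=Ls^2$ we have $t^{-1/2}dt=2\sqrt L\,ds$. Integrating \eqref{pair} over $s$ and $\rho_0$ gives $\bar E\ge cL^{3/2}/Q^2$. For PPT schemes with $Q=q+1\le N$ we conclude that
\begin{equation}\label{lower}
\bar E\ge\frac{c}{N^{3/4}Q^{5/4}},\qquad E_{\max}\ge\frac{c}{N^{1/2}Q^{3/2}} .
\end{equation}
Only $\|\Phi^\Gamma\|_1$ entered the proof. The bounds therefore hold for any resource state of logarithmic negativity $q$, and an unlimited supply of PPT entangled states does not affect them.

We turn to the converse. Let $P=|v\rangle\langle v|$ project on an arbitrary, possibly entangled, vector of one copy. On $n\ge2$ copies let $K=P_1+\dots+P_n$ count the copies found in $v$.

\begin{lemma}\label{tests}
Let $g(k)=\int e^{itk}\mu(dt)$ be real for real $k$, with $|g(k)|\le1/2$ for $k\ge0$. Suppose that, for some $w\ge0$,
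\begin{equation}\label{weight}
\int e^{10nt^2}|\mu|(dt)\le e^w .
\end{equation}
Then the measurement
\begin{equation}\label{povm}
O_\pm=\tfrac12\big[\Id\pm g(K)\otimes\Phi\big]
\end{equation}
is PPT if $\Phi$ consists of at least $C(w+1)$ ebits, and separable if it consists of at least $C(w+1)\log n$ ebits. If $w=0$ it is separable with no ebits.
\end{lemma}

The outcome $\pm1$ of \eqref{povm} has mean $\tr[g(K)\rho^{\otimes n}]$, whatever the size of $\Phi$.

\medskip
\proofstart
By the theorem of Gurvits and Barnum~\cite{gurvits}, $\Id+X$ is separable whenever $X$ is Hermitian and $\|X\|_2\le1$. Hence the operators
\begin{equation}\label{Gy}
G_y=\bigotimes_{i=1}^n\frac{\Id+y_iP}{2},\qquad y\in\{\pm1\}^n,
\end{equation}
form a separable measurement. Every function $X$ of $P_1,\dots,P_n$ equals $\tilde X(P_1,\dots,P_n)$ for a unique multilinear polynomial $\tilde X$. Checking monomials shows that $X=\sum_y\tilde X(y)G_y$. Define the norm $\|X\|_*=\max_y|\tilde X(y)|$. For Hermitian $X$ it follows that $\|X\|_*\Id\pm X$ are separable, and in particular that $\|X^\Gamma\|\le\|X\|_*$.

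For a product operator,
\[
\|\beta^K\alpha^{n-K}\|_*=\max\{|\beta|,|2\alpha-\beta|\}^n .
\]
For real $t$ and complex $\zeta$ we have $|2-e^{it}|\le1+t^2$ and $2|1-\cos\zeta|\le e^{|\zeta|^2}-1$. Therefore
\begin{equation}\label{product}
\big\|e^{itK}(\cos\zeta)^{n-K}\big\|_*\le e^{n(t^2+|\zeta|^2)} .
\end{equation}
Setting $\zeta=0$ gives $\|g(K)\|_*\le e^w$, which settles the case $w=0$. If $\Phi$ has Schmidt rank $\chi$, then $\|\Phi^\Gamma\|=1/\chi$, so \eqref{povm} is PPT once $\chi\ge e^w$. Separability requires a further argument, which is given in the Appendix.
\proofend

\section{Results}

\subsection{Collective measurements}

We first record the known benchmark. For unrestricted measurements,
\begin{equation}\label{coll}
\bar E\asymp E_{\max}\asymp1/N .
\end{equation}
There is a channel that turns $\rho^{\otimes N}$ into $N$ copies of a random purification in $\mathbb{C}^{d^2}$~\cite{twz}. Optimal pure state estimation then gives $e(\rho)\le(d^2-1)/(N+d^2)$ for all $\rho$~\cite{hayashi,pstw}.

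For the lower bound, note that for $t,t'\le1/2$ the distance $D(\rho_t,\rho_{t'})$ lies between $|\sqrt t-\sqrt{t'}|$ and $\sqrt2\,|\sqrt t-\sqrt{t'}|$. Hence \eqref{two} applies to $\sqrt{t'}=\sqrt t+c/\sqrt N$ for every measurement. Integration with \eqref{layer} gives $\bar E\ge c/N$.

\subsection{Local measurements}

Without entanglement, no local scheme improves on the exponent of ordinary tomography.

\begin{theorem}\label{local}
For LOCC, separable or PPT schemes with no ebits,
\begin{equation}
\bar E\asymp N^{-3/4},\qquad E_{\max}\asymp N^{-1/2}.
\end{equation}
\end{theorem}

\proofstart
The lower bounds are \eqref{lower} with $Q=1$. For the upper bounds, let Alice and Bob apply fixed informationally complete measurements to each copy. Take the unbiased linear estimate and project it onto the set of states in Hilbert--Schmidt norm. The result satisfies $\Ex\|\rho_g-\rho\|_2^2\le C/N$. Moreover,
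\[
D^2\le\|\sqrt\rho-\sqrt{\rho_g}\|_2^2\le
\min\Big\{\|\rho-\rho_g\|_1,\frac{\|\rho-\rho_g\|_2^2}{\lambda(\rho)}\Big\}.
\]
The first alternative is the Powers--St\o rmer inequality. The second follows by taking matrix elements of $\rho-\rho_g=\sqrt\rho\,Y+Y\sqrt{\rho_g}$, with $Y=\sqrt\rho-\sqrt{\rho_g}$, between the two eigenbases. Thus
\begin{equation}\label{plain}
e(\rho)\le C\min\Big\{\frac1{\sqrt N},\frac1{N\lambda(\rho)}\Big\},
\end{equation}
and \eqref{average} completes the proof.
\proofend

In terms of copies, a worst-case infidelity $\gamma$ takes of order $1/\gamma^2$ copies by LOCC, instead of $1/\gamma$.

We can also locate the states responsible. Say that a state $\rho_*$ has \emph{exponent} $\alpha$ if, on every sufficiently small neighborhood of $\rho_*$, the optimal worst-case error of LOCC schemes without ebits is of order $N^{-\alpha}$. Here the constants may depend on the neighborhood.

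\begin{theorem}\label{dichotomy}
A state that is invertible or distillable has exponent $1$. A singular state with $\rho_*^\Gamma\ge0$ has exponent $1/2$.
\end{theorem}

If one observer holds a qubit, every state whose partial transpose is not positive is distillable~\cite{dur}, and the classification is complete. For two qubits the slow states are exactly the singular separable ones~\cite{horodecki}.

\medskip
\proofstart
Any neighborhood contains pairs of states at distance of order $1/\sqrt N$, so \eqref{two} bounds the error below by a multiple of $1/N$. Equation~\eqref{plain} bounds it above by $C/\sqrt N$, and settles the invertible case.

Let $\rho_*$ be distillable. Some LOCC channel turns a fixed number of copies into a pair of qubits with singlet fidelity above $0.99$. By continuity it does so on a whole neighborhood. After twirling, teleportation through such pairs produces independent Pauli errors with probability below $0.01$. There are quantum codes of positive rate that correct all errors on $2\%$ of the qubits~\cite{css}. By spending half of the copies, Alice can thus send Bob her part of a constant fraction of the rest, with exponentially small failure probability. Bob then applies \eqref{coll}.

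Finally, let $\rho_*^\Gamma\ge0$ and $\rho_*\psi=0$. By Lemma~\ref{limit} with $Q=1$, it suffices to find singular states $\rho_0$ with $\rho_0^\Gamma>0$ arbitrarily near $\rho_*$. Put $\sigma=(1-\epsilon)\rho_*+\epsilon\pi_\psi$. If $\psi$ is entangled, $\rho_0=\sigma$ works by \eqref{example}. Otherwise choose local bases with $\psi=|00\rangle$. Both $\sigma$ and $\sigma^\Gamma$ are then positive, with kernel spanned by $|00\rangle$. Take
\[
\rho_0\propto\sigma+\epsilon'\big(|00\rangle\langle11|+|11\rangle\langle00|\big)
+\epsilon'^2\theta\,|00\rangle\langle00|,
\]
where $\theta=\langle11|\sigma^{-1}|11\rangle>0$ and the inverse is taken on the support. The Schur complement at $|00\rangle$ vanishes, so $\rho_0$ is positive and singular. Partial transposition turns the middle term into $\epsilon'(|01\rangle\langle10|+|10\rangle\langle01|)$, which acts within the support of $\sigma^\Gamma$. Hence $\rho_0^\Gamma>0$ for small $\epsilon'\ne0$.
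\proofend

\subsection{Measurements assisted by entanglement}

Our main result is that \eqref{lower} has the right dependence on the number of ebits, until it meets the collective limit.

\begin{theorem}\label{main}
Let $q\ge0$ and $Q=q+1$. For PPT schemes with $q$ ebits,
\begin{align}
\bar E&\asymp\frac1N+\frac1{N^{3/4}Q^{5/4}},\label{mainav}\\
E_{\max}&\asymp\frac1N+\frac1{N^{1/2}Q^{3/2}}.\label{mainmax}
\end{align}
The lower bounds hold for separable and LOCC schemes. Separable schemes attain the upper bounds with $Q$ replaced by $1+q/\log N$.
\end{theorem}

\proofstart
The lower bounds follow from \eqref{lower} and \eqref{coll}; for $Q>N$ the term $1/N$ dominates. For the upper bounds define
\begin{equation}
\varepsilon(\lambda)=\frac1N+\min\Big\{\frac1{N^{1/2}Q^{3/2}},\frac1{NQ\lambda}\Big\}.
\end{equation}
We construct a PPT scheme with
\begin{equation}\label{goal}
e(\rho)\le C\,\varepsilon(\lambda(\rho))\quad\text{for all }\rho .
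\end{equation}
This gives \eqref{mainmax} at once, and \eqref{mainav} by \eqref{average}. Following the classical method of Le~Cam and Birg\'e~\cite{lecam}, we build the estimate from tests between pairs of states.

\emph{Step 1: testing two states.} Let $\sigma_0,\sigma_1$ have all eigenvalues at least $\lambda\ge0$. Let $D(\sigma_0,\sigma_1)\ge r$ and $n\ge10^4d/r^2$. We claim that there is a PPT measurement on $n$ copies, with outcomes $\pm1$, that uses at most
\begin{equation}\label{cost}
C\min\big\{(nr^4)^{-1/3},\,(nr^2\lambda)^{-1}\big\}
\end{equation}
ebits and has the following property. Its mean values on the two balls of radius $r/(100\sqrt d)$ around $\sigma_0$ and $\sigma_1$ lie in two intervals at least $1/10$ apart.

By \eqref{amp}, after relabeling, there is a $v$ for which $a_b=a_v(\sigma_b)$ satisfy $\eta:=a_1-a_0\ge r/\sqrt d$. Put
\[
\delta=a_1^2-a_0^2\ge\eta a_1\ge\eta\max\{\eta,\sqrt\lambda\}.
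\]
Let $\rho$ lie in the ball around $\sigma_b$, and let $a=a_v(\rho)$, so that $|a-a_b|\le\eta/100$. In the state $\rho^{\otimes n}$ the value $k$ of $K$ is binomial with parameter $a^2$. For $\hat a=\sqrt{k/n}$ we have $a|\hat a-a|\le|\hat a^2-a^2|$, whence $\Ex(\hat a-a)^2\le1/n\le(\eta/100)^2$. It follows that
\begin{equation}\label{conc}
\Ex(\hat a-a_b)^2\le(\eta/50)^2,\qquad\Ex|\hat a^2-a_b^2|\le\delta/20 .
\end{equation}

We apply Lemma~\ref{tests} to one of two functions. The first is
\begin{equation}
g_1(k)=\tfrac12\cos\big[\pi(k/n-a_0^2)/\delta\big].
\end{equation}
By \eqref{conc}, its mean is within $\pi/40$ of $(-1)^b/2$. The integral in \eqref{weight} equals $\frac12\exp[10\pi^2/(n\delta^2)]$. If $n\delta^2\ge200$, we may take $w=0$ and no ebits are needed. Assume from now on that $n\delta^2<200$. Then we may take $w=100/(n\delta^2)$, and $w+1\le3w\le C/(nr^2\lambda)$. This is the second alternative in \eqref{cost}.

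The other function oscillates in $\sqrt k$. Choose $0<M\le6/\eta$ such that
\begin{multline*}
|\cos Ma_0-\cos Ma_1|\\
=2\Big|\sin\frac{M\eta}2\,\sin\frac{M(a_0+a_1)}2\Big|\ge\frac12 .
\end{multline*}
To see that this is possible, let $M\eta/2$ run over $[\pi/6,5\pi/6]$. The first sine is at least $1/2$ throughout. The argument of the second sweeps an interval of length at least $2\pi/3$, so its modulus is somewhere at least $1/2$. With $k_0=na_0^2$ and $\Sigma=10^6n$, put
\begin{equation}
g_2(k)=\tfrac12\,e^{-(k-k_0)^2/4\Sigma}\cos\big(M\sqrt{k/n}\big).
\end{equation}
By \eqref{conc}, $\Ex|k-k_0|\le1.05\,n\delta\le15\sqrt n$. Since $1-e^{-x^2}\le|x|$, the Gaussian factor differs from one by less than $0.01$ on average. The cosine differs from $\cos Ma_b$ by at most $0.12$ on average. So the mean of $g_2$ is within $0.065$ of $\frac12\cos Ma_b$, and the two intervals are at least $1/10$ apart.

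It remains to check \eqref{weight} for the entire function $g_2$. Since $k_0\ge0$,
\[
|{\rm Im}\sqrt z|^2\le|\sqrt z-\sqrt{k_0}|\,|\sqrt z+\sqrt{k_0}|=|z-k_0| .
\]
Maximizing over $x\ge0$ shows that $M\sqrt{x/n}\le W+x^2/8\Sigma$, with $W=100(M^4/n)^{1/3}$. For real $x$ and $y$ we obtain
\[
|g_2(k_0+x+iy)|\le\exp\Big(W-\frac{x^2}{8\Sigma}+\frac{3y^2}{8\Sigma}\Big).
\]
Shifting the Fourier integral to the line $y=-4\Sigma t/3$ gives
\[
|\mu|(dt)\le C\sqrt\Sigma\,e^{W-2\Sigma t^2/3}dt .
\]
Hence \eqref{weight} holds with $w=W+C$. As $n\eta^4\le n\delta^2<200$, we have $w+1\le C(n\eta^4)^{-1/3}$. This is the first alternative in \eqref{cost}, and the claim is proved.

\emph{Step 2: estimating within a set.} Let $\mathcal S$ be a nonempty set of states whose eigenvalues are all at least $\lambda\ge0$. We give a procedure that uses at most $N/2$ copies and fewer than $Q/2$ ebits. It always returns a state $\sigma\in\mathcal S$, and
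\begin{equation}\label{fourth}
\Ex\,D(\rho,\sigma)^4\le C\varepsilon(\lambda)^2\quad\text{for }\rho\in\mathcal S .
\end{equation}

Put $R_j=2^{1-j}$. Let $J\ge0$ be the largest integer with $R_J^2\ge C_1\varepsilon(\lambda)$, for a large constant $C_1$. If there is none, \eqref{fourth} is trivial. Start from any $\sigma^{(0)}\in\mathcal S$.

At stage $j=0,\dots,J-1$, write $l=J-j$ and $r=R_j/4$. Choose an $r/(100\sqrt d)$-net, of at most $C$ points, for the part of $\mathcal S$ within $R_j$ of $\sigma^{(j)}$. For each pair of net points at distance at least $r$, perform the test of Step~1 on $Cl$ fresh batches of $n=\lfloor c_1N2^{-l}\rfloor$ copies. The winner is the point whose interval is closer to the average outcome. Let $\sigma^{(j+1)}$ be a net point that has lost no contest, or $\sigma^{(j)}$ if there is none. The output is $\sigma^{(J)}$.

Suppose that $\rho\in\mathcal S$ is within $R_j$ of $\sigma^{(j)}$. By Hoeffding's inequality, the net point nearest to $\rho$ wins all its contests, except with probability at most $32^{-l}$. In that case every undefeated point is within $r$ of it, and so within $R_{j+1}$ of $\rho$. Stage $i$ moves the estimate by at most $R_i$. If the first failure occurs at stage $j$, the final distance is therefore at most $3R_j$. Hence
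\[
\Ex D^4\le R_J^4+\sum_{l\ge1}32^{-l}(3\cdot2^lR_J)^4=82R_J^4,
\]
which gives \eqref{fourth}.

The number of copies is at most $Cc_1N\sum_ll\,2^{-l}$, and we fix $c_1$ to make this at most $N/2$. Since $c_1N2^{-l}r^2\ge c_1C_1/16$, the batches are large enough for Step~1 when $C_1$ is large. By \eqref{cost}, the number of ebits is at most
\[
C\sum_{l\ge1}l\,2^{-l}\min\Big\{\frac1{(NR_J^4)^{1/3}},\frac1{NR_J^2\lambda}\Big\}
\le\frac{CQ}{C_1^{2/3}},
\]
which is below $Q/2$ for large $C_1$.

\emph{Step 3: the full scheme.} Run Step~2 on the set of all states, with $\lambda=0$. Call the result $\sigma'$, and put $\xi=D(\rho,\sigma')$ and $\lambda'=\lambda(\sigma')$. If $Q\ge N^{1/3}$, then $\varepsilon(0)\le2/N$ and $\sigma'$ already satisfies \eqref{goal}. Otherwise run Step~2 again on the ball of radius $\sqrt{\lambda'}/2$ around $\sigma'$, where all eigenvalues are at least $\lambda'/4$.

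If $\rho$ is in this ball, then $\lambda'/4\ge\lambda(\rho)/9$, and the conditional error is at most $C\varepsilon(\lambda(\rho))$. If it is not, the final distance is at most $2\xi$, and $\sqrt{\lambda(\rho)}\le\sqrt{\lambda'}+\xi\le3\xi$. This event contributes at most
\[
4\min\Big\{\Ex\xi^2,\frac{9\,\Ex\xi^4}{\lambda(\rho)}\Big\}
\le C\min\Big\{\varepsilon(0),\frac{\varepsilon(0)^2}{\lambda(\rho)}\Big\}.
\]
Since $\varepsilon(0)\le2N^{-1/2}Q^{-3/2}$, we have $\varepsilon(0)^2\le4/(NQ)$, and \eqref{goal} follows.

The two runs use fewer than $Q$ ebits, that is, at most $q$. Every test acts on fresh systems. The operator of a complete record is therefore a tensor product of PPT operators, and the scheme is PPT.

By Lemma~\ref{tests}, the same scheme is separable if every test is given $C\log N$ times as many ebits. The construction works for any real $Q\ge1$. For $q\ge\log N$ we use it with $Q=q/\log N$ and a larger $C_1$. For $q<\log N$, Theorem~\ref{local} gives the stated bounds.
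\proofend

For PPT schemes, an average error of order $1/N$ is thus possible if and only if $q$ is at least of order $N^{1/5}$. For the worst-case error the threshold is $N^{1/3}$.

We do not claim that the measurements \eqref{povm} can be carried out by LOCC. An LOCC substitute for Step~1 is provided by amplitude estimation~\cite{bhmt}. It finds $\hat a$ to within $\eta/10$, with probability at least $8/\pi^2$, using $C/\eta$ calls to $\sum_i|i\rangle\langle i|\otimes(\Id-2P_i)$. By \eqref{conc}, this separates the two balls. As in Ref.~\cite{bcw}, each call costs $C\log n$ ebits, because only the index and Alice's half of the addressed copy have to be teleported. Step~2 with $R_J^2\asymp1/N$ then yields an LOCC scheme with worst-case error $C/N$ and $C\sqrt N\log N$ ebits.

\section{Conclusions}

We have determined how accurately a mixed state shared by two laboratories can be estimated without a quantum link. The Bures-averaged error goes as $N^{-3/4}$ and the worst-case error as $N^{-1/2}$, in every finite dimension. Neither classical communication nor collective measurements within each laboratory change these exponents. The bound conjectured in Ref.~\cite{bagan}, although false for one qubit, is in this sense correct for composite systems. For two qubits the obstruction comes entirely from separable states, since entangled ones supply the link that is needed.

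We have also found the entanglement needed to remove the gap. It is $N^{1/5}$ ebits for the average error and $N^{1/3}$ for the worst-case error, up to constants for PPT measurements and up to a factor $\log N$ for separable ones. We have not determined the exact cost for LOCC, which lies between these values and $N^{1/2}\log N$. Theorem~\ref{main} shows that a lower bound with a larger exponent would have to use more than the separability of the measurement operators.

\appendix*
\section{}

We prove that $\Id+g(K)\otimes\Phi$ is separable under the hypotheses of Lemma~\ref{tests}. The same argument applies to $-g$. The idea is that \eqref{Gy} gives a rough estimate $a$ of $K$, and that near $a$ the function $g$ can be replaced by a polynomial of degree of order $w+1$.

\emph{Reduction to polynomials.} Let $G^{(a)}$ be the sum of the $G_y$ with $\sum_iy_i=a$. These $n+1$ operators are separable, sum to the identity and commute with all the $P_i$. Evaluating each tensor factor at $P=0$ and $P=1$ gives
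\begin{equation}\label{char}
\sum_aG^{(a)}e^{i\zeta(a-K)}=(\cos\zeta)^{n-K}.
\end{equation}
By \eqref{weight}, $g$ is entire, and so is
\begin{align*}
F(s)&=\sum_aG^{(a)}g\big(K+s(a-K)\big)\\
&=\int e^{itK}(\cos st)^{n-K}\mu(dt).
\end{align*}
Equations \eqref{weight} and \eqref{product} give $\|F(s)\|_*\le e^w$ for $|s|\le3$. Expand $F$ around $s=1$ and evaluate at $s=0$, where $F(0)=g(K)$. Cauchy's estimate on the circle $|s-1|=2$ yields
\begin{equation}\label{tail}
\Big\|g(K)-\sum_aG^{(a)}\sum_{j<m}\frac{g^{(j)}(a)}{j!}(K-a)^j\Big\|_*\le\frac{2e^w}{2^m}.
\end{equation}
Let $m$ be the least even integer with $m\ge2w+4$, and put $b=\int t^m|\mu|(dt)/m!$. Consider the coefficient of $s^m$ in \eqref{char} with $\zeta=st$. By \eqref{product} and Cauchy's estimate on $|s|=2$, its norm is at most $2^{-m}e^{4nt^2}$. Integrating against $|\mu|$,
\begin{equation}\label{extra}
\Big\|b\sum_aG^{(a)}(K-a)^m\Big\|_*\le\frac{e^w}{2^m}.
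\end{equation}
Now define
\[
H_a(k)=\frac12+\sum_{j<m}\frac{g^{(j)}(a)}{j!}(k-a)^j+b(k-a)^m .
\]
Since $|g^{(m)}|\le m!\,b$ on the real line, Taylor's theorem gives $H_a(k)\ge\frac12+g(k)\ge0$ for $k\ge0$. By \eqref{tail} and \eqref{extra},
\begin{equation}\label{decomp}
\Id+g(K)=\sum_aG^{(a)}H_a(K)+Z,
\end{equation}
where $\|Z-\Id/2\|_*\le3e^w/2^m\le1/2$. Both $Z$ and $\Id-Z$ are therefore separable.

\emph{Sums of squares.} A polynomial of degree at most $m$ that is nonnegative on $[0,\infty)$ can be written as $|U(k)|^2+k|V(k)|^2$, with polynomials $U,V$ of degree at most $m/2$~\cite{polya}. Apply this to each $H_a$ and use $K=\sum_iP_i^2$. Then \eqref{decomp} becomes a sum of at most $(n+2)^2$ terms $TGT^\dagger$. In each of them $G$ and $\Id-G$ are separable, and $T$ is $\Id$, $U(K)$ or $P_iV(K)$.

The numbers $|g^{(j)}(a)|/j!$ and $b$ are at most $\int e^{|t|}|\mu|(dt)\le e^{w+1}$, and $|a|\le n$. Hence $H_a$, $U$ and $V$ are bounded by $n^{Cm}$ on $[1,2]$. A polynomial of degree at most $m$ that is bounded by one on $[1,2]$ has coefficients at most $C^m$. So the coefficients of $U$ and $V$ are at most $n^{Cm}$.

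Call $A\otimes B$ \emph{elementary} if it is a product of local unitaries times a number of modulus at most one. Expanding in a product basis of unitaries, each $P_i$ is a sum of $d^2$ elementary operators. It follows that each $T$ is a sum
\[
T=\sum_{l=1}^hA_l\otimes B_l
\]
of $h\le n^{Cm}$ elementary operators. By adding zero terms we take the same $h$ for all $T$.

\emph{Use of the ebits.} Let $\Phi$ have Schmidt rank $\chi>h$, and write $Y=TGT^\dagger$. We claim that
\begin{equation}\label{claim}
Y\otimes\Phi+\frac{h^2}{\chi-1}\,\Id\otimes(\Id-\Phi)
\end{equation}
is separable. Put
\[
S=\sum_{l,l'}(A_l\otimes B_{l'})\,G\,(A_l\otimes B_{l'})^\dagger .
\]
We make three observations.

(i) $h^2\Id-S$ is separable, because $\Id-G$ is.

(ii) $Y+S$ is separable. This is the random phase argument used for the robustness of entanglement~\cite{vidal}. Conjugate $G$ by $\sum_le^{i\phi_l}A_l\otimes\sum_{l'}e^{-i\phi_{l'}}B_{l'}$ and average over independent uniform phases. The result is separable. It equals $Y$ plus the terms of $S$ with $l\ne l'$, and the remaining terms of $S$ are separable too.

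(iii) Conjugate $G$ by the product of $\sum_lA_l\otimes|l\rangle$ and $\sum_lB_l\otimes|l\rangle$, where $|l\rangle$ are the Schmidt vectors of $\Phi$. We obtain a separable operator whose expectation in $\Phi$ is $Y/\chi$, and whose partial trace over the ancillas is $S$. Twirl the ancillas with $u\otimes\bar u$, for a Haar random unitary $u$, and multiply by $\chi$. This shows that
\[
Y\otimes\Phi+\frac{\chi S-Y}{\chi^2-1}\otimes(\Id-\Phi)
\]
is separable.

The operator $\Id-\Phi$ is separable by Ref.~\cite{gurvits}. By (i) and (ii), we may add
\[
\Big[\frac{Y+S}{\chi^2-1}+\frac{h^2\Id-S}{\chi-1}\Big]\otimes(\Id-\Phi)
\]
to the operator in (iii), and the sum is \eqref{claim}.

Finally, take $\chi-1\ge(n+2)^2h^2$, which requires only $C(w+1)\log n$ ebits. Summing \eqref{claim} over all terms shows that $[\Id+g(K)]\otimes\Phi+\epsilon\,\Id\otimes(\Id-\Phi)$ is separable for some $\epsilon\le1$. Adding $(1-\epsilon)\Id\otimes(\Id-\Phi)$ gives $\Id+g(K)\otimes\Phi$, as required.

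\end{document}
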